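# The Number of Preemptions in Optimal Open-Shop and Unrelated-Processor Schedules

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to a factor $O(\log^2 m)$, how many preemptions an optimal schedule on $m$ processors needs in the worst case, for open shops and for unrelated processors. An open shop with $r$ non-zero operations always has an optimal schedule with $O(m\min\{\sqrt r,m\}\log^2 m)$ preemptions, and $\Omega(m\sqrt r)$ can be necessary for $m\le r\le m^2$. This holds for the makespan and for speed-scaling energy minimization with a common deadline. The bound known since 1979 is $O(\min\{mr,m^3\})$. For the makespan on unrelated processors, $O(m^{3/2}\log^2 m)$ preemptions suffice and $\Omega(m^{3/2})$ can be necessary. This gives a negative answer to the question of whether the $O(m^2)$ bound of Lawler and Labetoulle [JACM 1978] is tight. Both upper bounds come from one theorem on matchings. If $q$ edges are deleted one by one from a bipartite graph with $N$ vertices per side, and a perfect matching always remains, then repairing a perfect matching along shortest alternating paths changes $O(N\sqrt q\log^2 N)$ edges in total.

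## 1 Introduction

Many optimal algorithms for preemptive scheduling have two stages. A linear or convex program first decides how long each job runs on each processor. The resulting matrix is then decomposed into matchings, which are executed one after the other. Lawler and Labetoulle [14] follow this plan for unrelated processors. Bampis, Chau, Letsios, Lucarelli and Milis [1] follow it for energy minimization in an open shop, with a primal-dual algorithm for the first stage. The second stage leaves the objective value unchanged, but it cuts the jobs into many pieces. We study how much of this cutting is unavoidable.

An *open shop* has $n$ jobs and $m\ge2$ processors. Job $j$ has an operation $O_{ij}$ of length $p_{ij}\ge0$ on processor $i$, and $r$ denotes the number of non-zero operations. At any time, a processor executes at most one operation and a job has at most one operation running. The problem $O|pmtn|C_{\max}$ asks for a shortest preemptive schedule. In the *speed-scaling* problem $O|pmtn,d|E$ of [1], each operation has an amount of work $w_{ij}$ in place of a length. Running at speed $s$ takes power $s^\alpha$, where $\alpha>1$, and all work must be finished by time $d$ with minimum energy. In the *unrelated-processor* problem $R|pmtn|C_{\max}$, a job may use any processors, one at a time, and processor $i$ alone would complete job $j$ in time $p_{ij}>0$.

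A *piece* is a maximal time interval during which one job runs on one processor. The number of *preemptions* is the number of pieces minus $r$ in an open shop, and the number of pieces minus $n$ on unrelated processors.

**Related Work.** For the makespan, $m-1$ preemptions suffice on identical processors [17] and $2(m-1)$ suffice on uniformly related processors [8]. Gonzalez and Sahni [7] solved $O|pmtn|C_{\max}$ by maintaining a perfect matching and repairing it whenever an operation ends. Gonzalez [6] obtained running time $O(r+\min\{r^2,m^4,n^4\})$ with $O(\min\{rm,rn,m^3,n^3\})$ preemptions. His algorithm is the second stage in [1]. The first stage can also be solved by convex cost flows [2]. Random walks give faster decompositions of dense matrices [5], but they compute every matching anew. Linear bounds on the number of preemptions are known for special structures, such as acyclic open shops [21].

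For $R|pmtn|C_{\max}$, Lawler and Labetoulle [14] proved that $O(m^2)$ preemptions suffice. The surveys [9, 15] record as open whether quadratically many can be necessary. To our knowledge, the orders of magnitude in [6] and [14] have not been improved for general instances.

Shortest augmenting paths are known to make $O(N\log^2N)$ changes in total when the vertices of one side of a bipartite graph arrive online [3]. Edge deletions behave differently, as our lower bound shows.

Our proof uses several known ideas. Matchings are encoded by a generic matrix and its inverse, following Edmonds [4] and Rabin and Vazirani [19]. The map from edge weights to a matrix indexed by terminals is similar to the boundary measurement map of Postnikov [18]. Kratsch and Wahlström [13] and He, Li and Wahlström [10] use linear algebra for a related purpose, namely to bound the number of vertices that are essential to terminal cuts. We also use the sampling argument of Karger, Klein and Tarjan [12], in its matroid form [11].

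**Our contribution.** We prove the following worst-case bounds on the number of preemptions of an optimal schedule. The lower bounds hold for every optimal schedule of the instances that we construct.

| Problem | Earlier upper bound | Our upper bound | Our lower bound |
|---|---|---|---|
| Open shop (makespan or energy), $m\le r\le m^2$ | $O(mr)$ | $O(m\sqrt r\log^2m)$ | $\Omega(m\sqrt r)$ |
| Open shop (makespan or energy), any $r$ | $O(m^3)$ | $O(m^2\log^2m)$ | $\Omega(m^2)$ |
| Unrelated processors (makespan) | $O(m^2)$ | $O(m^{3/2}\log^2m)$ | $\Omega(m^{3/2})$ |

The upper bounds do not depend on the sizes of the input numbers. This matters for energy minimization, where the optimal processing times may be irrational.

In Section 2 we describe the algorithm. It is the method of Gonzalez and Sahni with one added rule: every repair is as short as possible. Section 3 contains the main argument. We fix some rows $A$ and columns $B$ as terminals, and record which sets of terminals can be removed so that a perfect matching remains. By a dimension argument, this record changes at most $|A||B|$ times. We then show that a deletion which needs a long repair is likely to change the record of a sparse random set of terminals. In Section 4 we derive the scheduling bounds, and in Section 5 we prove the lower bounds.

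## 2 Preliminaries

We assume that every job and every processor of an open shop has a non-zero operation. Let $C$ be the largest row or column sum of the matrix $(p_{ij})$. Clearly, no schedule is shorter than $C$. We begin with a standard reduction (see [6, 7]).

**Proposition 1.** *In time $O(r)$ one can construct a non-negative $N\times N$ matrix $Q$, with $N\le3m$, that has at most $4\min\{r,2m^2\}$ positive entries and all row and column sums equal to $C$. Any open-shop schedule for $Q$ of length $C$ with $K$ pieces gives a schedule for the original instance of length $C$ with at most $K$ preemptions.*

*Proof.* Scan the jobs and pack them into groups of total length at most $C$, opening a new group whenever the next job does not fit. Two consecutive groups have total length more than $C$, and all jobs together have length at most $mC$. Hence there are $n'\le2m$ groups. Treating each group as one job gives an $m\times n'$ matrix $P$ with $r'\le\min\{r,2m^2\}$ positive entries. Let
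$$Q=\begin{pmatrix}P&\Lambda_1\\ \Lambda_2&P^{\mathsf T}\end{pmatrix},$$
where the diagonal matrices $\Lambda_1,\Lambda_2$ complete the row sums and the column sums of $P$ to $C$. Since $m,n'\le r'$, the matrix $Q$ has at most $4r'$ positive entries.

Given a schedule for $Q$, keep the pieces that belong to the block $P$. Suppose that an entry of $P$ has $a$ pieces and consists of $g$ original operations. Executing these operations one after the other within those pieces creates at most $a+g-1$ pieces, and hence at most $a-1$ preemptions. □

We view $Q$ as a bipartite graph whose vertices are its rows and columns. By Hall's theorem, the positive entries of a non-negative square matrix with equal positive row and column sums contain a perfect matching.

---
**Algorithm 1**

1: Let $G$ be the graph of the positive entries of $Q$, and find a perfect matching $M$ of $G$;
2: **loop**
3: &emsp; Set $\delta=\min_{e\in M}Q_e$;
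4: &emsp; Execute $M$ for time $\delta$, and subtract $\delta$ from $Q_e$ for each $e\in M$;
5: &emsp; **if** $Q=0$ **then** stop;
6: &emsp; Choose one edge $e\in M$ with $Q_e=0$ and delete it from $G$;
7: &emsp; Replace $M$ by a perfect matching $M'$ of $G$ that minimizes $|M\setminus M'|$;

---

The row and column sums of $Q$ remain equal, and $G$ always contains all positive entries. So the matching in Line 7 exists. An iteration may have $\delta=0$, but every iteration except the last deletes an edge. Therefore the algorithm terminates with a schedule of length $C$.

To implement and analyze Line 7, let $M$ be a perfect matching of a bipartite graph $G$, and let $e\in M$. The *repair digraph* $H$ has one *inner node* for each edge of $M-e$. This node owns the row and the column of that edge. There are two further nodes: $\sigma$ owns only the row of $e$, and $\tau$ owns only the column of $e$. For distinct nodes $x,y$, there is an arc $x\to y$ if the row of $x$ is adjacent in $G-e$ to the column of $y$. No arc enters $\sigma$ and no arc leaves $\tau$. Throughout, disjoint paths means node-disjoint directed paths, and a single node counts as a path.

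**Proposition 2.** *Let $X,Y$ be disjoint sets of inner nodes with $|X|=|Y|=\kappa$. Let $G'$ be obtained from $G$ by removing the rows of $X$ and the columns of $Y$.*

*(i) If $H$ has $\kappa$ disjoint paths from $Y$ to $X$, then $G'$ has a perfect matching.*

*(ii) If $G'-e$ has a perfect matching, then $H$ has $\kappa+1$ disjoint paths from $Y+\sigma$ to $X+\tau$.*

*(iii) The minimum of $|M\setminus M'|$ over the perfect matchings $M'$ of $G-e$ equals the distance from $\sigma$ to $\tau$ in $H$.*

*Proof.* (i) The paths contain only inner nodes. For each of their arcs $x\to y$, match the row of $x$ to the column of $y$. Keep $e$ and the edges of $M$ whose nodes are not on the paths.

(ii) Take a perfect matching of $G'-e$, and call $y$ the successor of $x$ if the row of $x$ is matched to the column of $y$. The successor map is injective. The nodes without a predecessor are those of $Y+\sigma$, and the nodes without a successor are those of $X+\tau$. Following successors from the nodes of $Y+\sigma$ gives the paths.

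(iii) Rematching along a $\sigma$–$\tau$ path with $h$ arcs gives a perfect matching of $G-e$ in which exactly $h$ rows have changed partners. Conversely, the construction in (ii) with $\kappa=0$ turns any $M'$ into a $\sigma$–$\tau$ path all of whose rows have changed partners. □

Thus Line 7 is one breadth-first search. Besides Menger's theorem, the analysis uses three classical facts.

- *Jacobi's identity.* Let $Z$ be an invertible matrix with rows $U$ and columns $V$. If $X\subseteq U$, $Y\subseteq V$ and $|X|=|Y|$, then $\det Z^{-1}[Y,X]=\pm\det Z[U\setminus X,V\setminus Y]/\det Z$.
- *Dimension* [20]. The Zariski closure of the image of an irreducible variety under a regular map is irreducible. A proper closed subset of an irreducible variety has smaller dimension.
- *Gammoids* [16]. Fix a set $L$ of nodes of a digraph. The maximum number of disjoint paths from $Y$ to $L$, as a function of $Y$, is the rank function of a matroid on the nodes.

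## 3 The Total Length of the Repairs

In this section we prove the following theorem. It makes no assumption on how the deleted edges and the matchings are chosen. In particular, the deletions may depend on the earlier matchings.

**Theorem 1.** *Let $G_0$ be a bipartite graph with $N$ rows and $N$ columns, and let $G_k$ be obtained from $G_{k-1}$ by deleting an edge $e_k$, for $1\le k\le q$. Suppose that $G_q$ has a perfect matching. Let $M_k$ be any perfect matching of $G_{k-1}$, and let $D_k$ be the minimum of $|M_k\setminus M'|$ over the perfect matchings $M'$ of $G_k$. Then, with $\ell=\lceil\log_2(4N)\rceil$,*
$$\sum_{k=1}^qD_k\le14\,\ell^2N\sqrt q .$$

### 3.1 Terminal Patterns

Let $U$ be the set of rows and $V$ the set of columns. Fix sets of *terminals* $A\subseteq U$ and $B\subseteq V$. A *pattern* is a pair $(X,Y)$ with $X\subseteq A$, $Y\subseteq B$ and $|X|=|Y|$. It is *feasible* in $G_k$ if $G_k-X-Y$ has a perfect matching. We call step $k$ *critical* if some pattern is feasible in $G_{k-1}$ but not in $G_k$. There may be exponentially many patterns, but there are few critical steps.

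**Proposition 3.** *At most $|A||B|$ steps are critical.*

*Proof.* Let $\Omega_k$ be the set of invertible complex $U\times V$ matrices that are zero outside the edges of $G_k$. As $G_k$ has a perfect matching, $\Omega_k$ is a non-empty Zariski-open subset of a linear space. So it is irreducible and dense in that space. Let $W_k\subseteq\mathbb C^{B\times A}$ be the Zariski closure of
$$\{Z^{-1}[B,A]: Z\in\Omega_k\}.$$
Each $W_k$ is non-empty and irreducible, and $W_0\supseteq W_1\supseteq\dots\supseteq W_q$.

Regard $\det Z[U\setminus X,V\setminus Y]$ as a polynomial in the entries indexed by the edges of $G_k$. Its monomials correspond to the perfect matchings of $G_k-X-Y$. Hence $(X,Y)$ is feasible in $G_k$ if and only if this determinant is non-zero somewhere on $\Omega_k$. By Jacobi's identity, this holds if and only if the minor with rows $Y$ and columns $X$ is not identically zero on $W_k$.

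So $W_k$ determines the feasible patterns. At a critical step we have $W_k\subsetneq W_{k-1}$, and therefore $\dim W_k<\dim W_{k-1}$. All these dimensions lie between $0$ and $|A||B|$. □

### 3.2 Long Repairs and Random Terminals

Fix a step $k$ and an integer $T\ge1$ with $D_k>2T$. Then $e_k\in M_k$. Let $H$ be the repair digraph of $G_{k-1}$, $M_k$ and $e_k$. A sparse random set of nodes need not separate $\sigma$ from $\tau$, since there may be exponentially many paths between them. We show that paths between the sampled nodes can nevertheless use up all the nodes of some separator.

Let $L_j$ be the set of nodes at distance exactly $j$ from $\sigma$. Put $S_j=L_0\cup\dots\cup L_j$ and $S=S_T$. For $Y\subseteq S$, let $\rho(Y)$ be the maximum number of disjoint paths from $Y$ to $L_T$ in $H[S]$. This is a matroid rank function. As usual, $Y$ *spans* a node $z$ if $\rho(Y+z)=\rho(Y)$. Finally, let $\lambda(Y,X)$ be the maximum number of disjoint paths from $Y$ to $X$ in the whole of $H$.

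**Proposition 4.** *If $Y\subseteq S-\sigma$ spans $\sigma$, then $\lambda(Y+\sigma,X)=\lambda(Y,X)$ for every set $X$ of nodes outside $S$.*

*Proof.* By Menger's theorem, some set $\Gamma$ of $\rho(Y+\sigma)=\rho(Y)$ nodes meets every path from $Y+\sigma$ to $L_T$ in $H[S]$. A walk can leave $S$ only from $L_T$. Hence $\Gamma$ also meets every walk from $Y+\sigma$ to $X$ in $H$.

Take $|\Gamma|$ disjoint paths from $Y$ to $L_T$ in $H[S]$. Each contains exactly one node of $\Gamma$. For $z\in\Gamma$, let $P_z$ be the initial segment, ending at $z$, of the path through $z$.

Now take $\lambda(Y+\sigma,X)$ disjoint paths from $Y+\sigma$ to $X$. Keep of each only the final segment that starts at its last node in $\Gamma$. Such a segment cannot meet any $P_z$ outside $\Gamma$, since this would give a walk from $Y$ to $X$ that avoids $\Gamma$. Joining the segment that starts at $z$ to $P_z$ therefore gives $\lambda(Y+\sigma,X)$ disjoint paths from $Y$ to $X$. The opposite inequality is clear. □

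**Proposition 5.** *Suppose that $T=\ell\Delta$ for an integer $\Delta\ge2$. Let $Y_1,\dots,Y_\ell$ be independent random sets, each containing every node of $S-\sigma$ independently with probability $2/\Delta$. Then $Y_1\cup\dots\cup Y_\ell$ spans $\sigma$ with probability at least $3/4$.*

*Proof.* For $Y\subseteq S$ and $0\le j\le T$, define
$$R_j(Y)=\rho(Y\cup S_j)-\rho(Y),$$
and let $u_j(Y)$ be the number of nodes of $L_j$ that $Y$ does not span.

Along an arc, the distance from $\sigma$ grows by at most one. So every path from $S_i$ to $L_T$ visits $L_i$, and taking final segments shows that $\rho(S_i)=\rho(L_i)$. Thus $L_i$ spans every node of $S_i$, and $\rho(Y\cup S_i)=\rho(Y\cup L_i)\le\rho(Y)+u_i(Y)$. It follows that
$$R_j(Y)\le R_i(Y)\le u_i(Y),\qquad 0\le j\le i\le T.\tag{1}$$

Fix $Y$ and $j\le T-\Delta$. Let $Y'$ be one new random set as in the statement, and put $F=L_{j+1}\cup\dots\cup L_{j+\Delta}$. Examine the nodes of $F$ in a fixed order. Call a node *fresh* if it is not spanned by $Y$ together with the earlier nodes of $F\cap Y'$. Whether a node is fresh is independent of whether it belongs to $Y'$. Each fresh node of $Y'$ raises the rank by one, so there are at most $\rho(Y\cup F)-\rho(Y)\le R_{j+\Delta}(Y)$ such nodes. If $f$ is the number of all fresh nodes, we get
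$$\frac2\Delta\,\mathbb E[f]\le R_{j+\Delta}(Y).$$

Every node of $F$ that is not spanned by $Y\cup Y'$ is fresh. Summing (1) over the $\Delta$ layers of $F$ gives $f\ge\Delta\,R_j(Y\cup Y')$. Therefore
$$\mathbb E\,[R_j(Y\cup Y')]\le\tfrac12R_{j+\Delta}(Y).\tag{2}$$

Applying (2) to $Y_1,\dots,Y_\ell$ in turn, with $j=T-\Delta,T-2\Delta,\dots,0$, yields
$$\mathbb E\,[R_0(Y_1\cup\dots\cup Y_\ell)]\le2^{-\ell}R_T(\emptyset)\le2^{-\ell}N\le\tfrac14 .$$
Since $S_0=\{\sigma\}$, the left-hand side is the probability that $\sigma$ is not spanned. □

### 3.3 Proof of Theorem 1

Fix an integer $\Delta\ge2$ and let $T=\ell\Delta$. In each of $\ell$ independent rounds, select every row and every column independently with probability $2/\Delta$. Let $A$ and $B$ be the rows and the columns that are selected at least once. The graphs $G_k$ and the matchings $M_k$ are already fixed when this choice is made. Since $A$ and $B$ are independent,
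$$\mathbb E\,[\,|A||B|\,]\le(2\ell N/\Delta)^2.\tag{3}$$

We claim that a step $k$ with $D_k>2T$ is critical with probability at least $1/2$. In its repair digraph, let $S$ be as above, and let $S'$ be the set of nodes from which $\tau$ can be reached with at most $T$ arcs. By Proposition 2(iii), $S$ and $S'$ are disjoint. Let $Y$ consist of the nodes of $S-\sigma$ whose columns are in $B$. Let $X$ consist of the nodes of $S'-\tau$ whose rows are in $A$. All these nodes are inner nodes.

Apply Propositions 4 and 5 at $\sigma$, and also at $\tau$ with all arcs reversed. With probability at least $1/2$ both applications succeed, and then
$$\lambda(Y+\sigma,X+\tau)=\lambda(Y,X+\tau)=\lambda(Y,X).\tag{4}$$
Assume (4). Take $\kappa=\lambda(Y,X)$ disjoint paths from $Y$ to $X$, and let $Y_0$ and $X_0$ be the sets of their first and last nodes. The rows of $X_0$ and the columns of $Y_0$ form a pattern. It is feasible in $G_{k-1}$ by Proposition 2(i). If it were feasible in $G_k$, then Proposition 2(ii) would give $\lambda(Y+\sigma,X+\tau)\ge\kappa+1$, contradicting (4). This proves the claim.

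Let $q_\Delta$ be the number of steps with $D_k>2\ell\Delta$. The expected number of critical steps is at least $q_\Delta/2$. By Proposition 3 and (3),
$$q_\Delta\le\frac{8\ell^2N^2}{\Delta^2},\qquad\Delta\ge2.\tag{5}$$

We may assume $q\ge1$. Put $\Delta_0=\lceil2\ell N/\sqrt q\rceil$. As $q\le N^2$ and $\ell\ge2$, we have $\Delta_0+1\le3\ell N/\sqrt q$. Each $D_k$ is at most $2\ell$ times the number of integers $\Delta\ge0$ with $D_k>2\ell\Delta$. Using $q_\Delta\le q$ for $\Delta\le\Delta_0$ and (5) for $\Delta>\Delta_0$, we obtain
$$\sum_{k=1}^qD_k\le2\ell\sum_{\Delta\ge0}q_\Delta\le2\ell\left((\Delta_0+1)q+\frac{8\ell^2N^2}{\Delta_0}\right)\le2\ell\left(3\ell N\sqrt q+4\ell N\sqrt q\right).$$
This equals $14\ell^2N\sqrt q$. □

## 4 Optimal Schedules with Few Preemptions

**Theorem 2.** *Every instance of $O|pmtn|C_{\max}$, and every instance of $O|pmtn,d|E$, has an optimal schedule with $O(m\min\{\sqrt r,m\}\log^2m)$ preemptions. Given the processing times, or the optimal speeds in the energy problem, such a schedule can be found deterministically with $O(r+\min\{r^2,m^4\})$ arithmetic operations and comparisons.*

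*Proof.* Run Algorithm 1 on the matrix $Q$ of Proposition 1. It performs $q=O(\min\{r,m^2\})$ deletions. Every piece begins with an edge of the first matching or with an edge introduced in Line 7. By Theorem 1 there are at most $N+14\ell^2N\sqrt q$ pieces, where $N\le3m$. Proposition 1 then gives the bound on the preemptions. The first matching takes at most $N$ augmentations. Each augmentation and each iteration takes time $O(\min\{r,m^2\})$, which gives the running time.

For the energy problem, let $s_{ij}$ be speeds that minimize $\sum w_{ij}s_{ij}^{\alpha-1}$ subject to the matrix $(w_{ij}/s_{ij})$ having all row and column sums at most $d$. This minimum is the optimal energy [1, Theorem 1]. The schedule constructed above for the lengths $p_{ij}=w_{ij}/s_{ij}$ ends by time $d$ and consumes exactly this energy. □

By symmetry, $m$ may be replaced by $n$ in Theorem 2. Running Algorithm 1 directly on a doubly stochastic matrix gives the following form of the Birkhoff–von Neumann theorem.

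**Corollary 1.** *Every doubly stochastic $N\times N$ matrix with $r$ positive entries is a convex combination of permutation matrices that can be ordered so that consecutive ones differ in $O(N\sqrt r\log^2N)$ rows in total.*

In particular, the whole decomposition can always be written with $O(N^2\log^2N)$ numbers, although it may involve $\Theta(N^2)$ permutations.

**Theorem 3.** *Every instance of $R|pmtn|C_{\max}$ has an optimal schedule with $O(m^{3/2}\log^2m)$ preemptions. For rational input, it can be found in polynomial time.*

*Proof.* We follow the reduction of [14]. If a schedule has length $C$, then the times $x_{ij}\ge0$ that the jobs spend on the processors satisfy
$$\sum_i\frac{x_{ij}}{p_{ij}}=1\ \ (1\le j\le n),\qquad\sum_jx_{ij}\le C\ \ (1\le i\le m),\qquad\sum_ix_{ij}\le C\ \ (1\le j\le n).$$
Fix the least $C$ for which this system is feasible, and take a vertex $x$ of the resulting polytope. As $\sum_{i,j}x_{ij}\le mC$, at most $m$ constraints of the third kind are tight. So $x$ has at most $n+2m$ positive entries. Each job has at least one, and therefore the jobs that use two or more processors account for at most $4m$ positive entries.

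On each processor, merge the jobs that use only this processor into a single job. Its length is at most $C$. We obtain an open shop with at most $5m$ operations and all row and column sums at most $C$. By Theorem 2, it has a schedule of length at most $C$ with $K=O(m^{3/2}\log^2m)$ pieces. Executing the members of each merged job one after the other adds at most $n$ pieces. The resulting schedule is optimal and has at most $K$ preemptions. □

## 5 Lower Bounds

For integers $k\ge2$ and $h\ge1$, we define an open shop $I(k,h)$ as a weighted bipartite graph. Its *core* has processors $a_1,\dots,a_k$ and jobs $b_1,\dots,b_k$, with an edge $a_ib_j$ of weight $1/k^2$ for every pair. There is a further processor $a_0$ and a further job $b_0$. For $1\le i\le k$, we join $a_i$ to $a_0$ and $b_i$ to $b_0$ by paths with $2h$ edges and new internal vertices. We call these paths *arms*. Starting from the core, the weights on an arm are $1-1/k,\ 1/k,\ \dots,\ 1-1/k,\ 1/k$.

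The instance has $2kh+1$ processors, equally many jobs, and $k^2+4kh$ operations. The weights at every vertex sum to $1$.

**Proposition 6.** *Every perfect matching of $I(k,h)$ contains exactly one core edge. If two perfect matchings $M,M'$ have different core edges, then $|M'\setminus M|\ge2h+1$.*

*Proof.* The internal vertices of an arm have degree two. So a perfect matching contains either all odd-numbered or all even-numbered edges of the arm, counted from the core. In the second case we call the arm *active*. An active arm covers its end $a_0$ or $b_0$ and leaves its core end uncovered, and an inactive arm does the opposite. Hence exactly one arm at $a_0$ and one arm at $b_0$ are active. If they end in $a_i$ and $b_j$, then $a_ib_j$ is the only core edge of the matching. Changing the core edge changes the state of at least two arms, and each of these contributes $h$ new edges. □

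**Theorem 4.** *For all sufficiently large $m$ and all $r$ with $m\le r\le m^2$, there is an instance of $O|pmtn|C_{\max}$ with at most $m$ processors, $m$ jobs and $r$ non-zero operations in which every optimal schedule has $\Omega(m\sqrt r)$ preemptions. The same holds for $O|pmtn,d|E$, for every $\alpha>1$.*

*Proof.* The optimal makespan of $I(k,h)$ is $1$. In a schedule of length $1$, all processors and jobs are busy throughout, so the schedule is a sequence of perfect matchings. Every core edge must be used. By Proposition 6, the core edge changes at least $k^2-1$ times, and each change starts at least $2h+1$ pieces. Counting the first matching as well, the number of preemptions is at least
$$(2kh+1)+(2h+1)(k^2-1)-(k^2+4kh)=2h(k^2-k-1)\ge\frac{hk^2}2 .$$
Take $k=\lfloor\sqrt r/8\rfloor$ and $h=\lfloor m/(8k)\rfloor\ge1$. Then $2kh+1\le m$, $k^2+4kh\le r$, and $hk^2=\Omega(m\sqrt r)$.

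For the energy problem, use the weights as amounts of work and set $d=1$. Every processor must perform one unit of work in one unit of time. By strict convexity, it consumes energy at least $1$, with equality only if it runs at speed $1$ almost everywhere. A schedule of length $1$ at unit speed attains this on all processors. Hence the energy-optimal schedules are exactly the schedules considered above. □

The same graph shows that Theorem 1 is tight up to its logarithmic factors. Deleting the current core edge $q=k^2-1$ times forces $\Omega(N\sqrt q)$ changes under any repair rule.

**Theorem 5.** *For every $k\ge2$ there is an instance of $R|pmtn|C_{\max}$ with $m=3k^2+1$ processors and $m$ jobs in which every optimal schedule has at least $2k(k^2-1)=\Omega(m^{3/2})$ preemptions.*

*Proof.* In $I(k,k)$, replace each core edge $a_ib_j$ by a path $a_i,c_{ij},f_{ij},b_j$, where $c_{ij}$ is a new job and $f_{ij}$ is a new processor. Give its three edges the weights $1/k^2$, $1-1/k^2$ and $1/k^2$. The new graph $G$ has $m$ vertices on each side, and its weight matrix $P$ is doubly stochastic. A perfect matching of $G$ uses either the middle edge or both outer edges of each new path. So the perfect matchings of $G$ correspond to those of $I(k,k)$, with $a_ic_{ij}$ in the role of $a_ib_j$.

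Number the processors $1,\dots,m$. Give job $v$ the size $\sum_u uP_{uv}$. Let processor $u$ execute job $v$ at rate $u$ if $uv$ is an edge of $G$, and at rate $1/2$ otherwise. The processing time $p_{uv}$ is the size divided by the rate. An open-shop schedule for $P$ completes all jobs in time $1$.

The sizes sum to $1+2+\dots+m$. So no schedule is shorter than $1$, and in a schedule of length $1$ every processor works throughout on jobs adjacent to it in $G$. As there are exactly $m$ jobs, such a schedule is a sequence of perfect matchings of $G$.

Job $c_{ij}$ therefore runs for total time $1$ on two processors with different rates. Its size determines how this time is divided, and so it spends time $1/k^2$ on $a_i$. Hence all $k^2$ edges $a_ic_{ij}$ are used. As in Proposition 6, there are at least $k^2-1$ changes of the matching that each start at least $2k$ pieces on the arms. The first matching already contributes one piece for each job, and the bound follows. □

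## 6 Conclusions

Up to a factor $O(\log^2m)$, optimal schedules need $m\min\{\sqrt r,m\}$ preemptions in the worst case in an open shop, for both makespan and energy, and $m^{3/2}$ preemptions on unrelated processors. Choosing shortest repairs in the classical decomposition attains these bounds, within the running time of [6]. For the two-stage approach of [1], Theorem 4 also shows that no algorithm can list the pieces of an energy-optimal schedule in nearly linear time on all sparse instances, however quickly the speeds are computed. Our results do not address the convergence of the primal-dual first stage.

We do not know whether the logarithmic factors are necessary. It would also be interesting to compute such a schedule in time close to its worst-case size.

## References

1. E. Bampis, V. Chau, D. Letsios, G. Lucarelli, and I. Milis. Energy minimization via a primal-dual algorithm for a convex program. In *SEA'13*, LNCS. Springer, 2013.
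2. E. Bampis, D. Letsios, and G. Lucarelli. Green scheduling, flows and matchings. In *ISAAC'12*, volume 7676 of *LNCS*, pages 106–115. Springer, 2012.
3. A. Bernstein, J. Holm, and E. Rotenberg. Online bipartite matching with amortized $O(\log^2n)$ replacements. *Journal of the ACM*, 66(5), 2019.
4. J. Edmonds. Systems of distinct representatives and linear algebra. *Journal of Research of the National Bureau of Standards, Section B*, 71:241–245, 1967.
5. A. Goel, M. Kapralov, and S. Khanna. Perfect matchings in $O(n\log n)$ time in regular bipartite graphs. *SIAM Journal on Computing*, 42:1392–1404, 2013.
6. T. Gonzalez. A note on open shop preemptive schedules. *IEEE Transactions on Computers*, C-28:782–786, 1979.
7. T. Gonzalez and S. Sahni. Open shop scheduling to minimize finish time. *Journal of the ACM*, 23:665–679, 1976.
8. T. Gonzalez and S. Sahni. Preemptive scheduling of uniform processor systems. *Journal of the ACM*, 25:92–101, 1978.
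9. R. L. Graham, E. L. Lawler, J. K. Lenstra, and A. H. G. Rinnooy Kan. Optimization and approximation in deterministic sequencing and scheduling: a survey. *Annals of Discrete Mathematics*, 5:287–326, 1979.
10. Z. He, J. Li, and M. Wahlström. Near-linear-time, optimal vertex cut sparsifiers in directed acyclic graphs. In *ESA'21*, 2021.
11. D. R. Karger. Random sampling and greedy sparsification for matroid optimization problems. *Mathematical Programming*, 82:41–81, 1998.
12. D. R. Karger, P. N. Klein, and R. E. Tarjan. A randomized linear-time algorithm to find minimum spanning trees. *Journal of the ACM*, 42:321–328, 1995.
13. S. Kratsch and M. Wahlström. Representative sets and irrelevant vertices: new tools for kernelization. *Journal of the ACM*, 67(3), 2020.
14. E. L. Lawler and J. Labetoulle. On preemptive scheduling of unrelated parallel processors by linear programming. *Journal of the ACM*, 25:612–619, 1978.
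15. E. L. Lawler, J. K. Lenstra, A. H. G. Rinnooy Kan, and D. B. Shmoys. Sequencing and scheduling: algorithms and complexity. In *Handbooks in Operations Research and Management Science*, volume 4, pages 445–522. Elsevier, 1993.
16. J. H. Mason. On a class of matroids arising from paths in graphs. *Proceedings of the London Mathematical Society*, 25:55–74, 1972.
17. R. McNaughton. Scheduling with deadlines and loss functions. *Management Science*, 6:1–12, 1959.
18. A. Postnikov. Total positivity, Grassmannians, and networks. arXiv:math/0609764, 2006.
19. M. O. Rabin and V. V. Vazirani. Maximum matchings in general graphs through randomization. *Journal of Algorithms*, 10:557–567, 1989.
20. I. R. Shafarevich. *Basic Algebraic Geometry 1 (3rd ed.)*, chapter 1. Springer, 2013.
21. E. V. Shchepin and N. Vakhania. On the geometry, preemptions and complexity of multiprocessor and shop scheduling. *Annals of Operations Research*, 159:183–213, 2008.
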